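# Two-Pass Minimum Cut from a Random Vertex Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assadi and Dudeja [SOSA'21] showed that an exact minimum cut of a simple unweighted $n$-vertex graph can be found, with high constant probability, in two passes over its edges and $O(n\log n)$ bits of space. Most of their proof of this result goes into counting the connected components of a random 2-out subgraph.

We give a simpler, self-contained proof of the same theorem using a different contraction: order the vertices at random, mark each edge with probability $1/2$, and merge each vertex with the earliest vertex in its marked closed neighborhood. A single geometric sum then controls both the size of the contracted graph and the probability that a minimum cut survives.

## 1 Introduction

A *cut* of an undirected graph $G=(V,E)$ is a nonempty set $S\subsetneq V$, and its *value* is the number of edges with exactly one endpoint in $S$. We consider the problem of finding a cut of minimum value in the *semi-streaming* model [6]. Here the $n\ge2$ vertices are known in advance, the edges arrive in an arbitrary order and are never deleted, and the algorithm may read them a few times using $n\cdot\mathrm{polylog}(n)$ bits of memory. Throughout, $G$ is simple and unweighted, $\delta$ is its minimum degree, and $\lambda\le\delta$ is its minimum cut value.

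With one pass, this problem needs $\Omega(n^2)$ bits [11]. With two passes, semi-streaming space is enough. This follows from a cut-query algorithm of Rubinstein, Schramm, and Weinberg [10], as noted in [3]. Assadi and Dudeja [4] then gave a direct proof and reduced the space to $O(n\log n)$ bits. Their algorithm follows the framework of Ghaffari, Nowicki, and Thorup [7]. The first pass contracts $G$ to $O(n/\delta)$ vertices, and the second stores $\delta$ edge-disjoint forests of the contracted graph.

**Our Results.** We give a new proof of the main theorem of [4].

**Theorem 1.** *For every constant $\varepsilon\in(0,1)$, there is a streaming algorithm that makes two passes over the edges of a simple unweighted $n$-vertex graph, always uses $O(n\log n)$ bits, and outputs an exact minimum cut and its value with probability at least $1-\varepsilon$.*

The separate lower bound in [4], and its remark on streams with deletions, are not considered here.

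The difficulty in Theorem 1 lies in analyzing the contraction. The closest earlier approaches are as follows.

- In *2-out contraction* [7], each vertex contracts two random incident edges. The hard step is to show that $O(n/\delta)$ vertices remain. In [7], this is done by analyzing an exploration process and counting the ways in which it can stop early. In [4], it is done by a union bound over families of disjoint BFS trees. Both need a separate calculation to show that the cut survives.
- In *star contraction* [2], vertices are merged into randomly chosen centers. Counting the remaining vertices is then easy, but the bound is $O(n\log n/\delta)$, which gives $O(n\log^2 n)$ bits in the scheme above.
- Chen and Chen [5] recently proved that 2-out contraction leaves $O(n)$ *edges* in expectation. This makes the forests unnecessary, but the proof takes several pages of switching arguments, even in the easier case of four samples per vertex.

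We keep the framework and the second pass of [4], which builds a sparse connectivity certificate in the sense of Nagamochi and Ibaraki [9], and we replace the contraction. Its analysis has no exploration process, enumeration of trees, or Chernoff bound. It consists of one probability estimate (Claim 2.4), followed by one use each of Markov's and Jensen's inequalities.

Two ingredients of our contraction are known from other settings. Merging each vertex with its earliest neighbor in a random order is used for connected components, for instance in the TreeContraction algorithm of Łącki, Mirrokni, and Włodarczyk [8]. Counting the vertices that precede all their neighbors is the standard proof of the Caro–Wei bound on independent sets (see [1]). A random order alone can destroy the minimum cut with probability tending to one (Remark 2.5). Our contribution is the observation that one coin per edge repairs this, and that the Caro–Wei calculation then also shows that the cut survives.

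**Perspective: Counting Roots Instead of Components.** A vertex of a 2-out subgraph cannot tell from its own samples whether its component is small. This is why the proofs in [4, 7] have to explore the subgraph. In our contraction, all pointers go backwards in one common order, so every component has exactly one root. Being a root depends only on a vertex's own neighborhood, so the components can be counted by linearity of expectation.

## 2 A Two-Pass Algorithm for Minimum Cut

This section proves Theorem 1. The following algorithm succeeds with constant probability, and the final algorithm runs a constant number of copies of it.

> **Algorithm 1.** Minimum cut from a random vertex order.
>
> - **First pass:** Choose a uniformly random order on $V$, and *mark* each arriving edge independently with probability $1/2$. For each vertex $v$, maintain its degree and the pointer
> $$p(v):=\text{the earliest vertex in }\{v\}\cup\{w: vw\text{ is a marked edge}\}.$$
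> At the end of the pass, call $v$ a *root* if $p(v)=v$, and let $t$ be the number of roots. Let $H$ denote the multigraph obtained from $G$ by contracting the edge $\{v,p(v)\}$ for every non-root $v$ and deleting loops.
>
> - **Second pass:** If $t\delta\le 2^{11}n$, start with $\delta$ empty forests $F_1,\dots,F_\delta$ on the vertices of $H$. Add each arriving edge of $H$ to the first forest in which it closes no cycle, and discard it if there is no such forest. Let $F$ be the multigraph of all stored edges.
>
> - **Output:** If $F$ was built and has a cut of value less than $\delta$, return a minimum cut of $F$, viewed as a subset of $V$, and report its value in $F$. Otherwise, return a single vertex of degree $\delta$ and report $\delta$.

Every non-root points to an earlier vertex, so following pointers always leads to a root. The vertices of $H$ therefore correspond to the $t$ roots.

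**Claim 2.1.** *Every execution of Algorithm 1 uses $O(n\log n)$ bits.*

*Proof.* For each vertex we store its position in the order, its degree, and its pointer. A mark is used to update at most two pointers and is then forgotten. In the second pass, following pointers gives the endpoints in $H$ of each arriving edge, and the forests hold at most $t\delta=O(n)$ edges. Testing for cycles and finding a minimum cut of $F$ (say, by augmenting paths) take $O(n)$ further words of $O(\log n)$ bits. ∎

Correctness rests on one lemma for each pass.

**Lemma 2.2.** *Suppose $\lambda<\delta$. Fix a minimum cut $S$ of $G$, and let $C$ be the set of edges crossing it. With probability at least $2^{-9}$, both of the following hold: (i) $t\delta\le 2^{11}n$; and (ii) no edge of $C$ is contracted.*

**Lemma 2.3.** *The reported value is always at most $\delta$ and equals the value in $G$ of the returned cut. If $\lambda<\delta$ and the event in Lemma 2.2 occurs, the reported value is $\lambda$.*

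We first deduce the theorem and then prove the two lemmas.

*Proof of Theorem 1.* If $\lambda=\delta$, Algorithm 1 always returns a minimum cut, by Lemma 2.3. If $\lambda<\delta$, it does so with probability at least $2^{-9}$, by both lemmas. Run $\lceil 2^9\ln(1/\varepsilon)\rceil$ independent copies during the same two passes, and output the cut with the smallest reported value. All reported values are true cut values, so this fails only if every copy fails, which has probability at most $\varepsilon$. Claim 2.1 gives the space bound. ∎

### First Pass: Proof of Lemma 2.2

**Proof Strategy.** We would like each vertex to point to a neighbor on its own side of $S$. It may instead point to itself, which creates a root, or across the cut, which destroys the cut. We bound both possibilities with the same estimate.

**Details of the proof.** Let $A(v)$ be the set of neighbors of $v$ on its own side of $S$. We begin with a standard observation, also used in [2, 4, 7]. Since $\lambda<\delta$, neither side of $S$ is a single vertex, so moving $v$ to the other side gives another cut. That cut cannot be smaller, so at least half of the edges at $v$ do not cross $S$. As $G$ is simple,
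$$|A(v)|\ge\delta/2\qquad\text{for all }v\in V.$$

For any vertex $u\notin A(v)$, including $u=v$, define the event

- $\mathcal E(v,u)$: for every $w\in A(v)$ that is earlier than $u$, the edge $vw$ is unmarked.

By the definition of the pointers, $p(v)=u$ implies $\mathcal E(v,u)$.

**Claim 2.4.** *For all $v\in V$ and $u\notin A(v)$, we have $\Pr(\mathcal E(v,u))\le 4/\delta$.*

*Proof.* Let $a=|A(v)|$. The number $j$ of vertices of $A(v)$ earlier than $u$ is uniform on $\{0,\dots,a\}$. Given the order, the $j$ edges from $v$ to these vertices are all unmarked with probability $2^{-j}$. Hence
$$\Pr(\mathcal E(v,u))=\frac1{a+1}\sum_{j=0}^{a}2^{-j}\le\frac2{a+1}\le\frac4\delta.\qquad∎$$

**Part (i): There are few roots.** If $v$ is a root, then $\mathcal E(v,v)$ holds. Thus $\mathbb E[t]\le 4n/\delta$ by Claim 2.4, and Markov's inequality gives $\Pr(t\delta>2^{11}n)\le 2^{-9}$.

**Part (ii): The cut survives.** Call an edge $uv\in C$ *risky* if $\mathcal E(v,u)$ or $\mathcal E(u,v)$ holds. An edge of $C$ can be contracted only if it is both risky and marked. By Claim 2.4, the number $Y$ of risky edges satisfies $\mathbb E[Y]\le 8\lambda/\delta\le 8$.

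The set of risky edges is determined by the order and by the marks on edges *outside* $C$. It is therefore independent of the marks on $C$. By Jensen's inequality,
$$\Pr(\text{no edge of }C\text{ is contracted})\ \ge\ \Pr(\text{no risky edge is marked})\ =\ \mathbb E\big[2^{-Y}\big]\ \ge\ 2^{-\mathbb E[Y]}\ \ge\ 2^{-8}.$$

So (i) and (ii) hold together with probability at least $2^{-8}-2^{-9}=2^{-9}$. ∎

### Second Pass: Proof of Lemma 2.3

This is the usual sparse certificate argument [4, 9]. Suppose that a discarded edge crosses some cut of $H$. Each of the $\delta$ edge-disjoint forests contains a path between the endpoints of this edge, so the cut has value at least $\delta$ in $F$. Consequently, any cut of value less than $\delta$ in $F$ has the same value in $H$, and hence in $G$. The only other possible output is a vertex of degree $\delta$, so the first statement follows.

Now suppose that $\lambda<\delta$ and that the event in Lemma 2.2 occurs. By (i), $F$ is built. By (ii), $S$ is also a cut of $H$, and its value in the subgraph $F$ is at most $\lambda<\delta$. The algorithm therefore reports a value of at most $\lambda$. This is the value of a cut of $G$, so it equals $\lambda$. ∎

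This completes the proof of Theorem 1. We close with an example, not needed for the proof, that explains the role of the marks.

**Remark 2.5.** Lemma 2.2 fails if every edge is marked. Take two disjoint cliques $K_1,K_2$ on $2k+2$ vertices each, and let $X$ consist of $k$ vertices from each clique. For $i=1,2$, add a vertex $v_i$ adjacent to all of $X$ and to one vertex $w_i\in K_i\setminus X$. Then $\delta=2k+1$ and $\lambda=2k$, and the only minimum cut separates $K_1\cup\{v_1\}$ from $K_2\cup\{v_2\}$. With probability $k/(k+2)$, the earliest vertex of $X\cup\{v_1,v_2,w_1,w_2\}$ lies in $X$. If every edge is marked, both $v_1$ and $v_2$ then point to this vertex, and the cut is destroyed.
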